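# Strict Hölder Slopes and Critical Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positivity of Kruger's strict $q$-slope is sufficient for Hölder metric subregularity of order $q$. The critical values at which this criterion can hold are studied for $C^{1,\alpha}$ mappings between Euclidean spaces $\mathbb R^n$ and $\mathbb R^m$. If $q+\alpha\ge1$, they lie on countably many Lipschitz hypersurfaces, whatever $n$ is. If $q+\alpha<1$ and $n\ge7m$, the sets they can form are exactly the countable unions of compact sets satisfying a two-sided exterior cusp condition with exponent $p=\min\{2-q,(1-q)/\alpha\}$. For $m\ge2$, such sets can have Hausdorff dimension greater than $m-1$, so the threshold is sharp. Their largest dimension is $m-1+m(p-1)+O((p-1)^2)$ as $p\downarrow1$ with $m\ge2$ fixed.

## 1 Introduction

This article examines how far the strict slope criterion of Hölder metric subregularity, established by Kruger [12], can reach beyond the regular values of a mapping.

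Recall that $F:\mathbb R^n\rightrightarrows\mathbb R^m$ is *Hölder metrically subregular* of order $q\in(0,1]$ at $(\bar x,\bar y)\in\operatorname{gph}F$ if, for some $\tau>0$,
$$\tau\,d(x,F^{-1}(\bar y))\le d(\bar y,F(x))^q\quad\text{for all $x$ near }\bar x.$$
For Euclidean norms, the strict subdifferential $q$-slope of [12] is
$$\overline{|\partial F|}_q(\bar x,\bar y):=q\lim_{\rho\downarrow0}\ \inf\ \|y-\bar y\|^{q-1}\|x^*\|.\tag{1}$$
The infimum is over all $(x,y)\in\operatorname{gph}F$ with $\|x-\bar x\|<\rho$, $\|y-\bar y\|<\rho$, $x\notin F^{-1}(\bar y)$, and all $x^*\in D^*F(x,y)(y^*)$ with
$$\Big\|y^*-\frac{y-\bar y}{\|y-\bar y\|}\Big\|\le\frac\rho q\|y-\bar y\|^{1-q}.\tag{2}$$
Here $x^*\in D^*F(x,y)(y^*)$ means that $(x^*,-y^*)$ is a Fréchet normal to $\operatorname{gph}F$ at $(x,y)$.

When the graph is closed, positivity of (1) implies subregularity of order $q$. The primal strict $q$-slope and the limiting outer $q$-coderivative then give the same number [12, Propositions 7 and 8, Corollary 4]. We therefore call (1) simply the *strict $q$-slope*.

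The criterion is of most interest at critical points. We call $(x,y)\in\operatorname{gph}F$ *critical* if $0\in D^*F(x,y)(\nu)$ for some unit vector $\nu$. For a $C^1$ mapping, this means that $F'(x)$ is not surjective. Our object is the set of critical values certified by the criterion:
$$V_q(F):=\{y\mid \text{there is a critical }(x,y)\in\operatorname{gph}F\text{ with }\overline{|\partial F|}_q(x,y)>0\}.$$

For a scalar $C^1$ function, the criterion is the Łojasiewicz gradient inequality; cf. [3]. It forces nearby critical points to have the same value, so $V_q(F)$ is countable. This argument fails for $m\ge2$, because (2) tests only a narrow range of multipliers.

The usual Sard-type theorems do not fill the gap. For $C^{1,\alpha}$ mappings, the Bates–Moreira theorem bounds the dimension of the critical values by $m-1+(n-m+1)/(1+\alpha)$; see [8, Theorem 1.1]. This number is at least $m$ when $n>m$. Ioffe's theorem [10] requires tameness. We know of no earlier estimate for $V_q(F)$ which exploits the slope condition when $m\ge2$ and $q<1$.

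We prove the following for $C^{1,\alpha}$ mappings.

- If $q+\alpha\ge1$, then $V_q(F)$ lies on countably many Lipschitz hypersurfaces. In particular, for $C^{1,1}$ mappings, no reduction of the order takes the criterion beyond such a set of critical values.
- If $q+\alpha<1$ and $n\ge7m$, then the possible sets $V_q(F)$ are characterized by a cusp condition with exponent $p=\min\{2-q,(1-q)/\alpha\}$. Each is the whole set of critical values of a mapping which satisfies the criterion at every point.
- In the latter case, for $m\ge2$, the largest Hausdorff dimension of $V_q(F)$ lies between
$$\underline D_m(p):=m-\frac1{p(1+\gamma)}\quad\text{and}\quad\overline D_m(p):=m-\frac{(1-\gamma)_+}{p},\qquad\gamma:=(m-1)(p-1).\tag{3}$$

The upper bound with $p=2-q$ holds for arbitrary set-valued mappings. The two bounds agree to first order as $p\downarrow1$, but we do not determine the exact dimension.

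Cusps with a common axis direction give Hölder graphs, whose largest dimension is $m-1/p$; cf. [2]. The lower bound in (3) is strictly larger, and requires the axes to vary. The underlying finite problem is a multiscale relative of the minimal distance problem for point–line pairs studied by Cohen, Pohoata and Zakharov [4].

Our construction stores a quadratic form in a few digits of a point. This device goes back to Behrend [1]. The closest point–line constructions known to us are those of Logunov and Zakharov [15] and of Pohoata [16], the latter using the trace form of a number field. The case $a=b=k=1$ in the proof of Lemma 2 is a digit analogue of that idea. (These two preprints are cited from memory, and no result of theirs is used.) The random shifts in Proposition 2 follow a standard method for self-affine sets [6, 11]. For other slope and coderivative criteria, see [5, 13, 14].

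Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $|\cdot|$ is the maximum norm, and $\dim$ is Hausdorff dimension. The class $C^{1,\alpha}$, $\alpha\in(0,1]$, consists of mappings with locally $\alpha$-Hölder derivative, and $C^{1,0}:=C^1$. We read $(1-q)/0$ as $+\infty$. The letters $c,C$ denote positive constants which may change from line to line.

Two standard facts are needed.

**Lemma 1.**

(i) *For every nonempty closed $Z\subset\mathbb R^l$, there is a function $\psi$ with Lipschitz gradient such that $c\,d(\cdot,Z)^2\le\psi\le C\,d(\cdot,Z)^2$ and $\|\nabla\psi\|\le C\,d(\cdot,Z)$.*

(ii) *If a compact set $E$ carries a Borel probability measure $\mathfrak m$ with $\iint\|y-y'\|^{-s}\,d\mathfrak m(y)\,d\mathfrak m(y')<\infty$, then $\dim E\ge s$.*

In (i), one takes the square of the regularized distance [17, Chapter VI, Theorem 2]. For (ii), see [7, Theorem 4.13].

Section 2 treats the cusp condition on its own. Section 3 relates it to slopes in both directions. Section 4 collects the consequences for the subregularity criterion.

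## 2 Accessible sets and their dimension

### 2.1 Definition and upper estimate

Let $p\ge1$. A bounded set $E\subset\mathbb R^m$ is called *$p$-accessible* if there are a $c>0$ and lines $L_y\ni y$, $y\in E$, such that
$$d(y',L_y)\ge c\|y'-y\|^p\quad\text{for all }y,y'\in E.\tag{4}$$
Thus, every point of $E$ is the tip of a two-sided cusp which misses the rest of $E$. If (4) holds for half-lines $L_y$ starting at $y$, we call $E$ *one-sidedly $p$-accessible*. This is a weaker property. Both properties persist when $p$ is increased.

**Proposition 1 (Upper estimate).** *If $E\subset\mathbb R^m$ is one-sidedly $p$-accessible, then $\dim E\le\overline D_m(p)$.*

*Proof.* Let $\nu(y)$ be the unit direction of $L_y$ and $c$ the constant in (4). Fix $\delta\in(0,1)$ and set $t:=\delta^{1/p}$. Split $E$ into at most $Ct^{-\gamma}$ classes, in each of which $\|\nu(y)-\nu_0\|\le\frac c2t^{p-1}$ for a fixed unit vector $\nu_0$. Cover each class by $C\delta^{1-m}$ cylinders of radius $\delta$ parallel to its $\nu_0$.

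Take $y,y'$ in the same class and cylinder, ordered so that $r:=\langle y'-y,\nu_0\rangle\ge0$. Since $y+r\nu(y)\in L_y$,
$$cr^p\le d(y',L_y)\le2\delta+\tfrac c2rt^{p-1}.$$
If $r\ge t$, this gives $cr^p\le4\delta$. Hence $r\le Ct$ in all cases, and the part of the class in this cylinder is covered by $Ct/\delta$ balls of radius $\delta$. Altogether, $C\delta^{-m+(1-\gamma)/p}$ such balls cover $E$. ∎

### 2.2 Finite configurations

For the rest of this section, $k:=m-1\ge1$. A triple $g=(u,v,\theta)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$ represents the point $(u,v)$ together with the line through it in direction $(1,\theta)$. Put
$$D(g,g'):=v'-v-(u'-u)\theta.$$

**Lemma 2.** *Let $p>1$ be rational, $\gamma=k(p-1)$ and $\kappa<kp+\gamma/(1+\gamma)$. There exist $\lambda,\mu\in(0,1/4]$ with $\mu=\lambda^{p-1}$, and a set of $K\ge\lambda^{-\kappa}$ triples in $[0,1]^{2k+1}$, such that any two distinct ones satisfy*
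$$|D(g,g')|\ge14\max\{\lambda\mu,\ \mu|u'-u|,\ \lambda|\theta'-\theta|\}.\tag{5}$$

*Proof.* The triples are obtained by evaluating integer polynomials at a small number. Some coefficients are reserved to ensure that $D$ has an early nonzero digit.

*Step 1: the polynomials.* Write $\gamma=a/b$ with positive integers $a,b$. Take integers $N,M\ge2$ and set $P:=9NM$. Represent each $t\in\{0,\dots,abk-1\}$ in two ways:
$$t=aI_t+i_t=kbJ_t+be_t+j_t,\qquad0\le i_t<a,\quad0\le e_t<k,\quad0\le j_t<b.$$
The integers $I_t<kb$ and $J_t<a$ are nondecreasing in $t$. Put
$$\pi_t:=P^{a-1-i_t},\qquad\sigma_t:=P^{b-1-j_t},$$
and let $\chi_{st}$ equal $2$, $1$ or $0$ according as $s<t$, $s=t$ or $s>t$.

For $w=(w^0,\dots,w^{N-1})\in\mathbb Z^N$, write
$$w(z):=\sum_iw^iz^i,\qquad\check w(z):=\sum_iw^iz^{N-1-i}.$$
Call an exponent *reserved* if it is congruent to $-1$ modulo $N$. The only term of $\check w(z)w'(z)$ with a reserved exponent is $\langle w,w'\rangle z^{N-1}$.

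A *datum* consists of:

- vectors $w_t\in\{0,\dots,M-1\}^N$ for $0\le t<abk$;
- polynomials $R_0,\dots,R_{k-1}$ of degree less than $N(kb+a)$, whose coefficients lie in $\{0,\dots,P^{a+b}-1\}$ and vanish at reserved exponents.

For a datum and $0\le e<k$, define
$$U:=\sum_t\pi_tz^{NI_t}w_t(z),\qquad\Theta_e:=2\sum_{s:\,e_s=e}\sigma_sz^{NJ_s}\check w_s(z),$$
$$W_e:=R_e+\sum_{s:\,e_s=e}\ \sum_t\chi_{st}\sigma_s\pi_t\langle w_s,w_t\rangle z^{N(J_s+I_t)+N-1}.$$
Given a second datum, marked by primes, put
$$\Phi_e:=W'_e-W_e-\Theta_e\,(U'-U).$$
All these polynomials have integer coefficients of absolute value at most $C_1P^{a+b}$, where $C_1\ge1$ depends only on $a,b,k,N$. The coefficients of $U,\Theta_e,W_e$ are nonnegative.

Set $B:=3C_1P^{a+b}$, so that $B>28$, and define
$$u:=B^{-1}U(1/B),\qquad\theta_e:=B^{-1}\Theta_e(1/B),\qquad v_e:=B^{-2}W_e(1/B),$$
$$\lambda:=B^{-kb(N+2)},\qquad\mu:=B^{-a(N+2)}=\lambda^{p-1}.$$
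Then $g=(u,v,\theta)\in[0,1]^{2k+1}$, and the coordinates of $D(g,g')$ are $B^{-2}\Phi_e(1/B)$. The coefficients of $\Phi_e$ are integers bounded by $B/3$, so its first nonzero term dominates at $z=1/B$. Thus, if some $\Phi_e$ has a nonzero coefficient at an exponent not exceeding $l$, then
$$|D(g,g')|\ge\tfrac12B^{-l-2}.\tag{6}$$

*Step 2: separation.* Suppose first that two distinct data have the same vectors $w_t$. Then $u'=u$, $\theta'=\theta$, and $\Phi_e=R'_e-R_e\ne0$ for some $e$. By (6),
$$|D(g,g')|\ge\tfrac12B^{-N(kb+a)-1}\ge\tfrac B2\lambda\mu,$$
which gives (5).

Otherwise, let $\tau$ be the first index with $h:=w'_\tau-w_\tau\ne0$, and write $I:=I_\tau$, $J:=J_\tau$. The coefficient of $z^{N(I+J)+N-1}$ in $\Phi_{e_\tau}$ is $\sum\sigma_s\pi_tQ_{st}$. Here the sum is over the pairs with $e_s=e_\tau$ and $J_s+I_t=I+J$, and
$$Q_{st}:=\chi_{st}\big(\langle w'_s,w'_t\rangle-\langle w_s,w_t\rangle\big)-2\langle w_s,w'_t-w_t\rangle.$$
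We have $Q_{st}=0$ whenever $\min\{s,t\}<\tau$. Indeed, if $s<t$, then $w'_s=w_s$ and the two terms cancel. If $s\ge t$, then $w'_t=w_t$ and both terms vanish.

In the remaining pairs, $s,t\ge\tau$, so monotonicity forces $J_s=J$ and $I_t=I$. Consequently,
$$\sigma_s\pi_t=\sigma_\tau\pi_\tau P^{-(s-\tau)-(t-\tau)}.$$
Moreover, $Q_{\tau\tau}=\|h\|^2\ge1$ and, for $s,t>\tau$,
$$Q_{\tau t}=2\langle h,w'_t\rangle,\qquad Q_{s\tau}=-2\langle w_s,h\rangle,\qquad|Q_{st}|\le4NM^2.$$
Put $\varepsilon:=\sqrt N M/(P-1)\le1/8$. Summing the geometric series shows that the coefficient is at least
$$\sigma_\tau\pi_\tau\big(\|h\|^2-4\varepsilon\|h\|-4\varepsilon^2\big)>0.$$
Hence (6) gives $|D(g,g')|\ge\frac12B^{-N(I+J+1)-1}$.

On the other hand, $U'-U$ is divisible by $z^{NI}$ and each $\Theta'_e-\Theta_e$ is divisible by $z^{NJ}$. Therefore,
$$|u'-u|\le B^{-NI},\qquad|\theta'-\theta|\le B^{-NJ}.$$
Since $I+1\le kb$ and $J+1\le a$, the maximum in (5) is at most $B^{-N(I+J+1)-2}$. This proves (5).

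*Step 3: counting.* By Step 2, distinct data give distinct triples. Their number is
$$K=M^{abkN}P^{k(a+b)(kb+a)(N-1)}.$$
Thus,
$$\lim_{M\to\infty}\frac{\log K}{\log(1/\lambda)}=\frac a{a+b}\cdot\frac N{N+2}+\frac{kb+a}b\cdot\frac{N-1}{N+2}.$$
As $N\to\infty$, the right-hand side tends to $\gamma/(1+\gamma)+kp$. It remains to choose $N$, and then $M$, large enough. ∎

### 2.3 Lower estimate

**Proposition 2 (Lower estimate).** *Let $m\ge2$, $p>1$ and $s<\underline D_m(p)$. There is a compact $p$-accessible set $E\subset\mathbb R^m$ with $\dim E\ge s$.*

*Proof.* We may assume that $s>1$ and, after decreasing $p$ slightly, that $p$ is rational. The condition on $s$ allows us to choose $\kappa$ with
$$1+p(s-1)<\kappa<kp+\gamma/(1+\gamma).$$
Take $\lambda,\mu$ and triples $g_i=(u_i,v_i,\theta_i)$, $1\le i\le K$, from Lemma 2. For $\zeta\in[0,1]$, define
$$T_{i,\zeta}(u,v,\theta):=\big(u_i+\lambda(u+\zeta),\ v_i+\lambda(u+\zeta)\theta_i+\lambda\mu v,\ \theta_i+\mu\theta\big).$$
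These mappings send $Q:=[0,2]^{2k+1}$ into itself. They multiply differences of $u$ by $\lambda$, differences of $\theta$ by $\mu$, and $D$ by $\lambda\mu=\lambda^p$. Since $|D|\le6$ on $Q\times Q$, two triples in the image of $Q$ under a composition of $l$ such mappings satisfy
$$|u'-u|\le2\lambda^l,\qquad|\theta'-\theta|\le2\mu^l,\qquad|v'-v|\le10\lambda^l.\tag{7}$$

Let $i\ne j$ and $g,g'\in Q$. With $\tilde u:=u+\zeta$ and $\tilde u':=u'+\zeta'$, direct calculation gives
$$\begin{aligned}D(T_{i,\zeta}g,T_{j,\zeta'}g')={}&D(g_i,g_j)+\lambda\tilde u'(\theta_j-\theta_i)-\mu(u_j-u_i)\theta\\&+\lambda\mu\big(v'-v-(\tilde u'-\tilde u)\theta\big).\end{aligned}$$
The last three terms together have norm at most $3\lambda|\theta_j-\theta_i|+2\mu|u_j-u_i|+8\lambda\mu$. By (5),
$$|D(T_{i,\zeta}g,T_{j,\zeta'}g')|\ge\lambda^p.\tag{8}$$

Assign a shift in $[0,1]$ to each nonempty finite word in $\{1,\dots,K\}$. For an infinite word $\omega$, let $\zeta_{\omega|l}$ be the shift assigned to its first $l$ letters. By (7), the nested compact sets
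$$T_{\omega_1,\zeta_{\omega|1}}\circ\cdots\circ T_{\omega_l,\zeta_{\omega|l}}(Q)$$
shrink to a triple $(u(\omega),v(\omega),\theta(\omega))$ depending continuously on $\omega$. The points $y(\omega):=(u(\omega),v(\omega))$ form a compact set $E$. Let $L_{y(\omega)}$ have direction $(1,\theta(\omega))$.

Suppose the longest common prefix of $\omega$ and $\omega'$ has length $l$. By (8), the corresponding triples satisfy $|D|\ge\lambda^{p(l+1)}$. Since $|\theta(\omega)|\le2$, this and (7) give
$$\tfrac13\lambda^{p(l+1)}\le d\big(y(\omega'),L_{y(\omega)}\big)\le\|y(\omega')-y(\omega)\|\le10\sqrt m\,\lambda^l.\tag{9}$$
Hence $E$ is $p$-accessible for every choice of shifts.

Now choose the shifts independently and uniformly. We have
$$u(\omega)=\sum_{j\ge1}\lambda^{j-1}\big(u_{\omega_j}+\lambda\zeta_{\omega|j}\big).$$
For the pair above, $u(\omega)-u(\omega')$ is the sum of $\lambda^{l+1}\zeta_{\omega|(l+1)}$ and a variable independent of it. It therefore has a density bounded by $\lambda^{-l-1}$. Using (9) and $s>1$, we obtain
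$$\mathbb E\|y(\omega)-y(\omega')\|^{-s}\le\lambda^{-l-1}\int_{\mathbb R}\max\{|t|,\tfrac13\lambda^{p(l+1)}\}^{-s}dt\le C\lambda^{-l(1+p(s-1))}.$$

Under the uniform product measure on infinite words, two independent words share $l$ initial letters with probability $K^{-l}\le\lambda^{\kappa l}$. The expected $s$-energy of the image of this measure on $E$ is thus at most
$$C\sum_{l\ge0}\lambda^{l(\kappa-1-p(s-1))}<\infty.$$
By Lemma 1(ii), $\dim E\ge s$ almost surely. ∎

## 3 Strict slopes and critical values

### 3.1 Set-valued mappings

The shrinking tolerance in (2) already produces a cusp, without any assumption on the mapping.

**Proposition 3.** *For every $F:\mathbb R^n\rightrightarrows\mathbb R^m$ and $q\in(0,1]$, the set $V_q(F)$ is a countable union of one-sidedly $(2-q)$-accessible sets.*

*Proof.* At each critical point $(x,y)$ with positive strict $q$-slope, choose a unit vector $\nu$ with $0\in D^*F(x,y)(\nu)$. Then choose $\rho\in\{1,1/2,1/3,\dots\}$ so small that:

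(a) the infimum in (1), with reference point $(x,y)$ and this $\rho$, is positive;

(b) $\langle\nu,y-y'\rangle\le\frac12\|y-y'\|$ for all $y'\in F(x)$ with $\|y'-y\|<\rho$.

Condition (b) can be met because $(0,-\nu)$ is a Fréchet normal. Split these points into countably many sets, each having a common $\rho$ and diameter less than $\rho$.

Take $(x,y)$ and $(\bar x,\bar y)$ in one such set, with $\delta:=\|y-\bar y\|>0$. Let $\nu$ be the vector chosen at $(x,y)$, and put $e:=(y-\bar y)/\delta$. If $\bar y\notin F(x)$, then (a) at $(\bar x,\bar y)$ shows that $y^*=\nu$ violates (2). If $\bar y\in F(x)$, then (b) gives $\|e-\nu\|\ge1$. In both cases, $\|e-\nu\|\ge\rho\delta^{1-q}$.

Since $d(e,\mathbb R_+\nu)\ge\|e-\nu\|/2$ for unit vectors, it follows that $d(\bar y,\,y-\mathbb R_+\nu)\ge\frac\rho2\delta^{2-q}$. ∎

### 3.2 Differentiable mappings

If $F$ is $C^1$, then $D^*F(x,F(x))(y^*)=\{F'(x)^*y^*\}$. Replacing $y^*$ by the centre of the ball (2) changes $q\|y-\bar y\|^{q-1}\|x^*\|$ by at most $\rho\|F'(x)\|$. Hence, with $\bar y=F(\bar x)$,
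$$\overline{|\partial F|}_q(\bar x,\bar y)=q\liminf_{x\to\bar x,\ F(x)\ne\bar y}\frac{\|F'(x)^*(F(x)-\bar y)\|}{\|F(x)-\bar y\|^{2-q}}.\tag{10}$$

Hölder continuity of $F'$ can widen the cusp. Let $\Pi_z$ denote the orthogonal projection onto the range of $F'(z)$.

**Proposition 4.** *Let $q\in(0,1]$, $\alpha\in[0,1]$, $F\in C^{1,\alpha}(\mathbb R^n,\mathbb R^m)$ and*
$$p:=\min\big\{2-q,\ \max\{1,(1-q)/\alpha\}\big\}.$$
*The critical points of $F$ with positive strict $q$-slope form a countable union of compact sets $A$. On each of them, $F'$ has constant rank and, for some $c>0$,*
$$\|\Pi_z(F(\bar x)-F(z))\|\ge c\|F(\bar x)-F(z)\|^p\quad\text{for all }z,\bar x\in A.\tag{11}$$
*In particular, each $F(A)$ is $p$-accessible.*

*Proof.* For integers $0\le r<m$ and $j\ge1$, let $A_{r,j}$ consist of all $\bar x$ such that $\|\bar x\|\le j$, the matrix $F'(\bar x)$ has rank $r$, its nonzero singular values are at least $1/j$, and
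$$\|F'(x)^*(F(x)-F(\bar x))\|\ge j^{-1}\|F(x)-F(\bar x)\|^{2-q}\quad\text{if }\|x-\bar x\|<1/j.\tag{12}$$
These sets are compact. By (10), their union is the set in the statement.

Let $L\ge1$ bound $\|F'\|$ and the $\alpha$-Hölder constant of $F'$ on the ball of radius $j+1$ about the origin. Write $A_{r,j}$ as a finite union of compact sets $A$ of diameter at most $\varepsilon$, where $(1+jL)\varepsilon<1/j$. For $z,\bar x\in A$, put
$$h:=F(\bar x)-F(z),\qquad\delta:=\|h\|<1,\qquad\eta:=\|\Pi_zh\|.$$
We may assume $\delta>0$. Taking $x=z$ in (12) gives
$$\delta^{2-q}\le jL\eta.\tag{13}$$
This settles the case $\alpha=0$.

Let $\alpha>0$ and suppose $\eta\le\delta/(2jL)$. Choose $v$ with $F'(z)v=\Pi_zh$ and $\|v\|\le j\eta$, and put $x:=z+v$. Then $\|x-\bar x\|<1/j$ and
$$\delta/2\le\|F(x)-F(\bar x)\|\le3\delta/2.$$
The vector $F(x)-F(\bar x)$ differs from $\Pi_zh-h\in\ker F'(z)^*$ by at most $L\|v\|^{1+\alpha}$. Therefore,
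$$\|F'(x)^*(F(x)-F(\bar x))\|\le L^2\|v\|^{1+\alpha}+\tfrac32L\|v\|^\alpha\delta\le C\eta^\alpha\delta.$$
Now (12) gives $\delta^{1-q}\le C\eta^\alpha$.

Thus, whether or not $\eta\le\delta/(2jL)$, we have $\eta\ge c\min\{\delta,\delta^{(1-q)/\alpha}\}$. Together with (13), this proves (11). For accessibility, take any line through $F(z)$ orthogonal to the range of $F'(z)$. ∎

### 3.3 Mappings with prescribed critical values

The next proposition provides the converse.

**Proposition 5 (Realization).** *Let $q\in(0,1)$, $1\le p\le2-q$ and $\beta:=(1-q)/p$. Suppose $E\subset\mathbb R^m$ is a countable union of compact $p$-accessible sets. There is an $F\in C^{1,\beta}(\mathbb R^{7m},\mathbb R^m)$ whose strict $q$-slope is positive at every point and whose set of critical values is $E$.*

*Proof.* If $E$ is empty, take a linear surjection. Otherwise, write $E=\bigcup_{j\ge1}E_j$, where $E_j$ is nonempty, compact and satisfies (4) with a constant $c_j$.

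*Step 1: a mapping for which every value is critical.* We use a variant of Grinberg's version [9] of Whitney's example [18]. Let $\Gamma\subset[0,1]$ be the symmetric Cantor set with contraction ratio $5^{-1/2}$. Let $\varphi$ be the multiple of
$$t\mapsto\int_0^td(\xi,\Gamma+\mathbb Z)\,d\xi$$
with $\varphi(1)=1/4$. Then $\varphi\in C^{1,1}$ and $\varphi(t+1)=\varphi(t)+1/4$.

Each interval in the construction of $\Gamma$ carries one fifth of the integral over its parent. Hence
$$\varphi(\Gamma)=\Big\{\sum_{i\ge1}e_i5^{-i}\ \Big|\ e_i\in\{0,1\}\Big\},$$
and the sum of four copies of this set is $[0,1]$. Define $G:\mathbb R^{4m}\to\mathbb R^m$ by $G_i(s):=\sum_{l=1}^4\varphi(s_{il})$. Then $G\in C^{1,1}$ and $G'=0$ on $S:=(\Gamma+\mathbb Z)^{4m}$. For each $j$, there is a compact $S_j\subset S$ with $G(S_j)\supset E_j$.

*Step 2: definition of $F$.* Write $x=(s,\nu,u,w)\in\mathbb R^{4m}\times\mathbb R^m\times\mathbb R^m\times\mathbb R^m$. Let $Z_j$ consist of all $(s,\nu,0,0)$ such that $s\in S_j$, $G(s)\in E_j$, $\|\nu\|=j$, and
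$$d(y'-G(s),\mathbb R\nu)\ge c_j\|y'-G(s)\|^p\quad\text{for all }y'\in E_j.\tag{14}$$
The sets $Z_j$ are compact and at mutual distance at least $1$. Their union $Z$ is therefore closed, and it has the form $Z_0\times\{0\}$ with $Z_0\subset\mathbb R^{6m}$. Take $\psi$ from Lemma 1(i) for $Z_0$, and set
$$\Psi(x):=\psi(s,\nu,u)+\|w\|^2,\qquad H(x):=\Psi(x)^{\beta/2}w,$$
$$F(x):=G(s)+\|\nu\|^2u-\langle u,\nu\rangle\nu+H(x).$$

Put $r(x):=d(x,Z)$. The function $\Psi$ is comparable to $r^2$, its gradient is Lipschitz, and $\|\nabla\Psi\|\le Cr$. Consequently, $\|H\|\le Cr^{1+\beta}$, $H'=0$ on $Z$, and $\|H'\|\le Cr^\beta$. For $x\notin Z$, the derivative $H'$ has Lipschitz constant at most $Cr(x)^{\beta-1}$ on the ball of radius $r(x)/2$ about $x$.

Use the last bound when $\|x-x'\|<r(x)/2$, and the bound on $\|H'\|$ otherwise. In both cases, $\|H'(x)-H'(x')\|\le C\|x-x'\|^\beta$. Thus $F\in C^{1,\beta}$.

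*Step 3: the critical points.* Outside $Z$,
$$\partial_wF=\Psi^{\beta/2}\,\mathrm{Id}+\beta\Psi^{\beta/2-1}ww^*.$$
This matrix is symmetric, with eigenvalues at least $\Psi^{\beta/2}$. Hence
$$\|F'(x)^*h\|\ge c\,r(x)^\beta\|h\|\quad\text{for all $x$ and }h.\tag{15}$$
At $z=(s,\nu,0,0)\in Z_j$, only the derivative in $u$ can be nonzero, and
$$F(z)=G(s),\qquad\|F'(z)^*h\|=j^2d(h,\mathbb R\nu).\tag{16}$$
So the critical set is exactly $Z$, and $F(Z_j)=E_j$.

*Step 4: the slopes.* Outside $Z$, positivity follows from (10) and (15). Fix $\bar x\in Z_j$ and $\bar y:=F(\bar x)$. For $x$ close to $\bar x$ with $h:=F(x)-\bar y\ne0$, put
$$\delta:=\|h\|\le1,\qquad r:=r(x)\le1,\qquad\sigma:=\|F'(x)^*h\|/\delta.$$
A point $z$ of $Z$ nearest to $x$ belongs to $Z_j$. Let $\nu$ be its second component and $y:=F(z)$. Then $\|F(x)-y\|\le Cr$.

By (15), $r^\beta\le C\sigma$. By (16) and the Hölder continuity of $F'$,
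$$d(h,\mathbb R\nu)\le\sigma\delta+Cr^\beta\delta\le C\sigma\delta.$$
Applying (14) with $y'=\bar y$, we find
$$\delta^p\le C\big(\|y-\bar y\|^p+r^p\big)\le C\big(d(h,\mathbb R\nu)+r\big)\le C\big(\sigma\delta+\sigma^{1/\beta}\big).$$
Since $p-1\le1-q=p\beta$, it follows that
$$\sigma\ge c\min\{\delta^{p-1},\delta^{p\beta}\}=c\,\delta^{1-q}.$$
By (10), the strict $q$-slope at $\bar x$ is positive. ∎

## 4 The reach of the strict slope criterion

The preceding propositions combine into the following description.

**Theorem 1.** *Let $q\in(0,1]$ and $\alpha\in[0,1]$.*

(i) *Suppose $q+\alpha\ge1$ and $F\in C^{1,\alpha}(\mathbb R^n,\mathbb R^m)$. For each $r<m$, the values of $F$ at points where $F'$ has rank $r$ and the strict $q$-slope is positive lie on countably many $r$-dimensional Lipschitz graphs. In particular, $V_q(F)$ lies on countably many Lipschitz hypersurfaces.*

(ii) *Suppose $q<1$, $q+\alpha\le1$, $n\ge7m$, and $p:=\min\{2-q,(1-q)/\alpha\}$. For $E\subset\mathbb R^m$, the following are equivalent:*

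- (a) *$E$ is a countable union of compact $p$-accessible sets;*
- (b) *$E=V_q(F)$ for some $F\in C^{1,\alpha}(\mathbb R^n,\mathbb R^m)$;*
- (c) *$E$ is the set of all critical values of some $F\in C^{1,\alpha}(\mathbb R^n,\mathbb R^m)$ whose strict $q$-slope is positive at every point.*

*Proof.* (i) The exponent in Proposition 4 equals $1$. Since the rank is constant on $A$, the projection $\Pi_z$ is continuous there. After a finite subdivision of $A$, we may assume $\|\Pi_z-\Pi_{z_0}\|\le c/2$ for a fixed $z_0\in A$. Then (11) gives
$$\|\Pi_{z_0}(y'-y)\|\ge\tfrac c2\|y'-y\|\quad\text{for all }y,y'\in F(A).$$
Thus $F(A)$ is a Lipschitz graph over a subset of the range of $\Pi_{z_0}$.

(ii) The implication (c) ⇒ (b) is immediate, and (b) ⇒ (a) is Proposition 4. For (a) ⇒ (c), apply Proposition 5, observing that $(1-q)/p\ge\alpha$. If $n>7m$, add variables on which $F$ does not depend. ∎

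**Corollary 1 (Quantitative estimates).** *Let $m\ge2$.*

(i) *For every $F:\mathbb R^n\rightrightarrows\mathbb R^m$ and $q\in(0,1]$,*
$$\dim V_q(F)\le m-1+m\,\frac{1-q}{2-q}.$$

(ii) *Suppose $q+\alpha<1$, $n\ge7m$, and $p=\min\{2-q,(1-q)/\alpha\}$. The largest value $\mathcal D$ of $\dim V_q(F)$ over $F\in C^{1,\alpha}(\mathbb R^n,\mathbb R^m)$ is attained by a mapping whose strict $q$-slope is positive everywhere, and*
$$m-1<\underline D_m(p)\le\mathcal D\le\overline D_m(p).$$
*Consequently, $\mathcal D=m-1+m(p-1)+O((p-1)^2)$ as $p\downarrow1$ with $m$ fixed, and $m-\mathcal D\to0$ as $m\to\infty$ with $q,\alpha$ fixed.*

*Proof.* Part (i) follows from Propositions 1 and 3.

The bounds in (ii) follow from Theorem 1(ii) and Propositions 1 and 2. The supremum is attained because the class in Theorem 1(ii)(a) is closed under countable unions. When $\gamma\le1$,
$$\overline D_m(p)=m-1+\frac{m(p-1)}p,\qquad\overline D_m(p)-\underline D_m(p)=\frac{\gamma^2}{p(1+\gamma)}.$$
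This gives the first asymptotic statement. The second follows from $m-\mathcal D\le1/(p(1+\gamma))$. ∎

**Corollary 2 (Qualitative conclusions).** *Let $m\ge2$, $q\in(0,1]$ and $\alpha\in[0,1]$.*

(i) *For $n\ge7m$, the estimate $\dim V_q(F)\le m-1$ holds for all $F\in C^{1,\alpha}(\mathbb R^n,\mathbb R^m)$ if and only if $q+\alpha\ge1$.*

(ii) *If $F\in C^{1,1}(\mathbb R^n,\mathbb R^m)$, then $\bigcup_{0<q\le1}V_q(F)$ lies on countably many Lipschitz hypersurfaces.*

(iii) *If $(m-1)(1-q)<1$, then $V_q(F)$ has Lebesgue measure zero for every $F:\mathbb R^n\rightrightarrows\mathbb R^m$. For $m=2$, this covers every order.*

*Proof.* Part (i) combines Theorem 1(i) and Corollary 1(ii). By (10), $V_q(F)$ grows as $q$ decreases, so the union in (ii) can be taken over $q=1/j$, and Theorem 1(i) applies. Part (iii) follows from Corollary 1(i). ∎

**Remark 1.** Two questions remain open. The first is the exact value of $\mathcal D$. The second is whether $V_q(F)$ can have positive measure in the setting of Corollary 1(ii) when $(m-1)(p-1)\ge1$, which requires $m\ge3$. By Theorem 1, both are questions about $p$-accessible sets alone.

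**Example 1.** Take $m=2$, $n\ge14$ and $q=1/2$. For $\alpha\ge1/2$, the certified critical values lie on countably many Lipschitz curves. For every $\alpha<1/2$, their dimension can exceed $1$. For $\alpha\le1/3$, we have $p=3/2$ and
$$14/9\le\mathcal D\le5/3,$$
whereas Hölder graphs give only $4/3$.

The last example shows that the restrictions found here belong to the strict slope criterion. They apply neither to subregularity itself nor to the *modified* strict slope of [12].

**Example 2.** With $\varphi$ from the proof of Proposition 5, define $F(u,t):=(u,\varphi(t))$ on $\mathbb R^{m-1}\times\mathbb R$. This is a $C^{1,1}$ mapping whose critical values have dimension $m-1+\log2/\log5$.

Every interval of length at most $1$ contains a subinterval of comparable length which misses $\Gamma+\mathbb Z$. Hence
$$\|F(x)-F(\bar x)\|^{1/2}\ge c\|x-\bar x\|\quad\text{whenever }\|x-\bar x\|\le1.$$
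So $F$ is subregular of order $1/2$ everywhere. Its modified strict $1/2$-slope is also positive everywhere, since it is at least the lower limit of $\|F(x)-F(\bar x)\|^{1/2}/\|x-\bar x\|$.

However, each critical point $(u,t)$ is a limit of critical points $(u,t')$ with $\varphi(t')\ne\varphi(t)$. The numerator in (10) vanishes at all of them. Thus $V_q(F)=\emptyset$ for every $q\in(0,1]$.
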